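\documentclass[12pt,letterpaper]{article}
\usepackage{cite,url,geometry,enumitem}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\X}{{\cal X}}
\newcommand{\E}{{\cal E}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\V}{{\cal V}}
\newcommand{\hq}{\hat q}
\newcommand{\hl}{\hat\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\par\medskip\noindent{\em Proof [#1]:} }{\hfill $\square$\par\medskip}

\begin{document}

\title{Greedy Coordination with Generic Erroneous Rates in a Question-Answering Forum:\\ Exact Capacity and Equivalence to Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Question Answering (QA) forum achieves its full capacity if each expert chooses the topic that maximizes queue length times her answering rate. In practice, she will use an estimate or a personal preference in place of that rate. We find the exact stability threshold of the resulting system, for errors of any size. We assume that experts work separately, that arrivals and answering attempts are i.i.d.\ with finite means, and that an expert can succeed in each topic she attempts. We also impose a condition on ties that holds for almost all weights. The threshold is given by a minimax formula, which also shows exactly which errors cause no loss. We then prove that computing this threshold is polynomial-time equivalent to solving simple stochastic games, and that approximating it is polynomial-time equivalent to solving mean-payoff games. Finally, an example shows that when experts collaborate in pairs, a threshold need not exist.
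\end{abstract}

{\bf Keywords}: question answering, scheduling, MaxWeight, stochastic games.

\section{Introduction}

The rate at which a Question Answering (QA) forum clears questions depends on who works on what. Negi and Yilmaz \cite{negi} modeled a forum staffed by dedicated experts as a queuing system, and expressed its capacity as the value of a linear program. Their capacity-achieving Greedy scheduler, an instance of MaxWeight \cite{tassiulas,dailin}, is federated: the forum publishes its queue lengths, and each expert weights them by her own answering rates. This leaves the weights in the hands of the experts. An expert may misjudge her skills, or may simply favor the topics she enjoys. For erroneous rates, \cite[Lemma 5]{negi} gives a sufficient condition for stability in terms of the worst estimation error, and forums that leave experts some choice are listed there as future work. So it is natural to ask what load such a forum can actually carry.

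Exact answers to questions of this type are rare once service rates depend on both the server and the job. Foss and Chernova \cite{foss} showed that stability under natural routing rules can depend on entire distributions. Borst, Jonckheere and Leskel\"a \cite{borst} gave sharp conditions for a class of monotone coupled queues, in terms of stationary laws of subsystems. For general policies, stability is undecidable \cite{gamarnik}. The closest earlier work is by Baharian and Tezcan \cite{baharian}, who studied the Longest Queue First rule, in which all weights are equal. They proved that it loses no capacity if the graph of skills is a tree. They also showed that with two servers sharing two queues it can be unstable at arbitrarily low load, with stability depending on a stationary distribution and on how ties are broken.

This paper solves the problem on every skill graph, for all weights that satisfy a condition on ties. The condition holds for almost all weights and for the true rates. Under it, we obtain the following results.
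\begin{itemize}
\item The Greedy scheduler has a sharp stability threshold, given by a minimax formula that involves only mean rates (Theorem \ref{thm:capacity}). No capacity is lost, whatever the topic distribution, if and only if the weights select correct maximum-product matchings (Theorem \ref{thm:noloss}).
\item Computing the threshold is polynomial-time equivalent to solving Condon's simple stochastic games \cite{condon}. Approximating it, within a fixed factor or within $1+1/\mathrm{poly}$, is polynomial-time equivalent to solving mean-payoff games \cite{zwick} (Theorem \ref{thm:games}).
\end{itemize}
To our knowledge, no polynomial-time algorithm is known for either class of games. Thus, an efficiently constructible linear program for the capacity with erroneous rates would settle a problem open since 1992.

Several ideas are borrowed. The minimax formula is of Collatz--Wielandt type \cite{gaubert}, and a static relative of it appears in the study of proportional allocations \cite{cohen}. The Lyapunov functions use the local pooling idea of Dimakis and Walrand \cite{dimakis}. The hardness proof uses a flow network of Zadeh \cite{zadeh}, in the form given by Disser and Skutella \cite{disser}. Throughputs of fluid Petri nets have previously been related to one-player decision processes \cite{allamigeon}.

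\section{Model}
\label{sec:model}

We follow the notation of \cite{negi}. There are $n$ experts and a set $\X$ of $d$ topics. Time is slotted, and $a_x(t)$ requests in topic $x$ arrive at the end of slot $t$. The vectors $a(t)$ are i.i.d., with $E[a_x(t)]=\lambda p(x)$, where $p>0$ is a probability vector and $\lambda$ is the load. We assume $P(a(t)=0)>0$. Let $Q_x(t)$ count the unanswered requests in topic $x$, including those being worked on.

Expert $i$ has a {\em weight} $\hq_i(x)\ge0$ for each topic. The pairs $(i,x)$ with $\hq_i(x)>0$ are the edges $\E$ of the bipartite {\em skill graph}, which is assumed to have no isolated vertex. An {\em attempt} by $i$ on a request in topic $x$ lasts $D\ge1$ slots and then succeeds or fails. A failed request stays in its queue. The duration and outcome of each attempt are drawn independently of the past and of the arrivals, from a joint law that depends only on $(i,x)$ and has $E[D]<\infty$. The true {\em answering rate} is
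\[
q_i(x)=P(\mbox{success})/E[D].
\]
We assume $q_i(x)>0$ on $\E$, and put $q_i(x)=0$ off $\E$. No bound is placed on the error $\hq/q$. The case $D\equiv1$ is the model analyzed in \cite{negi}. The case of certain success is the work-until-completion model simulated there.

\medskip
{\bf Greedy Coordinating scheduler with weights $\hq$}: At the start of each slot, each free expert $i$ selects an edge $(i,x)$ that maximizes $\hq_i(x)Q_x(t)$, and begins an attempt on a request in topic $x$. If other experts have taken all requests in that topic, she idles for the slot. Ties and conflicts are resolved by any fixed, possibly randomized, function of the current state.
\medskip

Here each expert holds one request at a time. The queue vector, together with the topic, outcome and remaining duration $R_i$ of each current attempt, is a Markov chain on a countable space. A free expert has $R_i=0$. The forum is {\em stable} if the mean time to reach the empty state is finite from every state. It is {\em unstable} if, from some initial state, $\liminf_t \sum_xQ_x(t)/t>0$ with positive probability.

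A cycle $i_1,x_1,i_2,x_2,\ldots,i_k,x_k,i_{k+1}=i_1$ in the skill graph has {\em $\hq$-gain}
\begin{equation}
\prod_{j=1}^k \frac{\hq_{i_j}(x_j)}{\hq_{i_{j+1}}(x_j)}, \label{eqn:gain}
\end{equation}
and its $q$-gain is defined likewise. The weights are {\em generic} if no cycle has $\hq$-gain $1$. They are {\em consistent} if every cycle with $\hq$-gain $1$ also has $q$-gain $1$. On a given skill graph, Lebesgue-almost all weights are generic, and hence consistent. The choice $\hq=q$ is also consistent. Some such condition is needed, in view of the two-server example of \cite{baharian}.

We write $\|\cdot\|$ for the $\ell_1$ norm and $z^+=\max(z,0)$.

\section{Coordination Capacity}
\label{sec:coord}

A {\em price vector} is a nonzero $w\in[0,\infty)^\X$. An edge $(i,x)$ is {\em tight} at $w$ if $\hq_i(x)w_x=\max_y\hq_i(y)w_y$. An {\em allocation} is an array $\sigma_{x,i}\ge0$, supported on $\E$, with $\sum_x\sigma_{x,i}=1$ for each $i$. It serves topic $x$ at rate
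\[
\mu_x(\sigma)=\sum_i q_i(x)\sigma_{x,i}.
\]
An allocation that uses only edges tight at $w$ is a {\em response} to $w$. Let $\Sigma(w)$ be the set of responses. Thus, the weights decide where the experts go, while the true rates decide what they accomplish there.

\begin{theorem}
\label{thm:capacity}
For consistent weights, the two expressions
\begin{eqnarray}
\hl &=& \max_{w>0,\ \sigma\in\Sigma(w)}\ \ \min_{x}\ \frac{\mu_x(\sigma)}{p(x)} \label{eqn:max}\\
&=& \min_{w\ge0,\ w\ne0,\ \sigma\in\Sigma(w)}\ \ \max_{x:\,w_x>0}\ \frac{\mu_x(\sigma)}{p(x)} \label{eqn:min}
\end{eqnarray}
are equal. The forum is stable if $\lambda<\hl$ and unstable if $\lambda>\hl$. In the latter case, if the $a_x(t)$ are independent Poisson variables, the backlog grows linearly with probability one from every initial state.
\end{theorem}

There are finitely many possible supports and sets of tight edges, and for each of them the optimization over $\sigma$ is a linear program. So both extrema are attained. For rational data, $\hl$ is a rational number of polynomial bit length.

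For intuition, take two equally likely topics, with $q_1=(1,\kappa)$, $q_2=(\kappa,1)$ and $0<\kappa<1$. If $\hq_1(1)\hq_2(2)>\hq_1(2)\hq_2(1)$, some price vector sends each expert to her strong topic, and $\hl=2$. If the inequality is reversed, some price vector sends each to her weak topic, and $\hl=2\kappa$. The size of the errors plays no further role.

We need two lemmas. The first describes the possible sets of tight edges.

\begin{lemma}
\label{lem:tight}
\begin{enumerate}[label=(\alph*)]
\item Let $S\subseteq\X$ be nonempty, and let $\Hc$ be a set of edges with topics in $S$. Some price vector with support $S$ makes all of $\Hc$ tight if and only if every cycle with topics in $S$, and with $(i_j,x_j)\in\Hc$ for all $j$, has $\hq$-gain at least $1$.
\item For every $w>0$ there is $w'>0$ whose tight edges include those of $w$ and connect each component of the skill graph.
\end{enumerate}
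\end{lemma}

\begin{proofof}{Lemma \ref{lem:tight}}
Put $c_{ix}=\log\hq_i(x)$ and $u_x=\log w_x$. Introduce a variable $v_i$ for each expert, and let
\begin{equation}
s_{ix}=u_x+c_{ix}-v_i. \label{eqn:slack}
\end{equation}
Part (a) asks for $u,v$ with $s_{ix}\le0$ on all edges into $S$, and $s_{ix}\ge0$ on $\Hc$. These are difference constraints, and the stated condition is the usual absence of negative cycles.

For (b), start with $v_i=\max_x(u_x+c_{ix})$. Suppose an edge of $\E$ leaves some component $K$ of the graph of tight edges. Add a common constant to all $u_x,v_i$ in $K$, with the sign that increases $s$ on this edge, until some edge leaving $K$ first reaches $s=0$. No tight edge is lost, and two components merge. Repeat.
\end{proofof}

Part (b) gives a response that serves every topic, so $\hl>0$. The second lemma turns a single price vector into a Lyapunov function that works at every queue vector.

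\begin{lemma}
\label{lem:lyap}
Let the weights be consistent, let $w$ have support $S$, and let $\sigma\in\Sigma(w)$ and $\eta>0$. Write $\phi_i(h)=\sum_x\sigma_{x,i}q_i(x)h_x$. There are $b_x>0$ such that the function
\[
V(Q)=\Big(\sum_{x\in S}b_x\,(Q_x/w_x)^m\Big)^{1/m}
\]
and its gradient $h=\nabla V(Q)\ge0$ have the following properties, for every edge $(i,x)$ that is tight at $Q$.
\begin{enumerate}[label=(\alph*)]
\item If $S=\X$ and $m$ is sufficiently large, then $q_i(x)h_x\ge\phi_i(h)-\eta\|h\|$ for all $Q\ne0$.
\item If $-m$ is sufficiently large, then $q_i(x)h_x\le\phi_i(h)+\eta\|h\|$ for all $Q$ positive on $S$.
\end{enumerate}
In both cases, $C_0\le\|h\|\le C_1$ for positive constants that do not depend on $Q$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:lyap}}
Let $\Hc$ be the set of edges into $S$ that are tight at $w$. Each cycle in $\Hc$ has $\hq$-gain $1$, and hence $q$-gain $1$. So there are positive numbers $\alpha_x$ ($x\in S$) and $\beta_i$ with $\alpha_xq_i(x)=\beta_i$ on $\Hc$. Put $b_x=\alpha_xw_x$ and $r_x=Q_x/w_x$. Then $h_x=0$ off $S$, while on $S$,
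\[
h_x=\alpha_xg_x,\qquad g_x=(r_x/V)^{m-1}.
\]
Since $\sum_xb_x(r_x/V)^m=1$ and $(m-1)/m>0$, the largest $g_x$ lies between two positive constants. This gives the bounds on $\|h\|$. Also, $g_x\le\|h\|/\min_y\alpha_y$ for every $m$.

Choose $0<\gamma<1$ such that $\hq_i(x)w_x\le\gamma\max_y\hq_i(y)w_y$ for every edge into $S$ that is not in $\Hc$. Let $(i,x)$ be tight at $Q$. If $x\notin S$, then $h_x=0$ and (b) is trivial. So let $x\in S$. All edges of $i$ that are tight at $w$ then belong to $\Hc$, and $\phi_i(h)=\beta_i\sum_y\sigma_{y,i}g_y$. For each $(i,y)\in\Hc$, the inequality $\hq_i(x)Q_x\ge\hq_i(y)Q_y$ gives
\[
r_y\le r_x\ \ \mbox{if }(i,x)\in\Hc,\qquad r_y\le\gamma r_x\ \ \mbox{if }(i,x)\notin\Hc .
\]
If $(i,x)\in\Hc$, then $q_i(x)h_x=\beta_ig_x$. We have $g_x\ge g_y$ in case (a) and $g_x\le g_y$ in case (b), so both claims hold even with $\eta=0$.

If $(i,x)\notin\Hc$, then in case (a), $\phi_i(h)\le\beta_i\gamma^{m-1}g_x$. In case (b), $q_i(x)h_x\le q_i(x)\alpha_x\gamma^{1-m}g_y$. Either bound is at most $\eta\|h\|$ once $|m|$ is large.
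\end{proofof}

\begin{proofof}{Theorem \ref{thm:capacity}}
Let $\Lambda_1$ and $\Lambda_2$ be the right sides of \eqref{eqn:max} and \eqref{eqn:min}.

{\em Step 1: $\Lambda_1\le\Lambda_2$.} Let $\lambda<\Lambda_1$, let $(w,\sigma)$ attain \eqref{eqn:max}, and put $\theta=\min_x(\mu_x(\sigma)-\lambda p(x))>0$. Take $V$ from Lemma \ref{lem:lyap}(a) with $\eta=\theta/(4n)$. Let $(w',\sigma')$ attain \eqref{eqn:min}, and let $h=\nabla V(w')$. Averaging the lemma over $\sigma'$ and summing over experts,
\[
\ip{h}{\mu(\sigma')}\ \ge\ \ip{h}{\mu(\sigma)}-n\eta\|h\|\ >\ \lambda\ip{h}{p}.
\]
Since $h$ vanishes off the support of $w'$, this gives $\Lambda_2>\lambda$.

{\em Step 2: $\Lambda_2\le\Lambda_1$.} Fix $\lambda$, and write $e(\sigma)=\lambda p-\mu(\sigma)$. For $0<\epsilon<1/d$, let $W_\epsilon$ be the set of probability vectors with all entries at least $\epsilon$. The map $\Sigma$ has a closed graph and nonempty convex values. So Kakutani's theorem gives $w\in W_\epsilon$ and $\sigma\in\Sigma(w)$ such that $w$ maximizes $\ip{\cdot}{e(\sigma)}$ on $W_\epsilon$. Hence $e_x(\sigma)=\max_ye_y(\sigma)$ whenever $w_x>\epsilon$.

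If this maximum is at most $0$ for some $\epsilon$, then $\lambda\le\Lambda_1$. Otherwise, a limit point as $\epsilon\to0$ has $e_x(\sigma)\ge0$ wherever $w_x>0$, and so $\lambda\ge\Lambda_2$. Thus no $\lambda$ satisfies $\Lambda_1<\lambda<\Lambda_2$.

{\em Step 3: drift over $H$ slots.} Start the chain at $(Q,R)$ and run it for $H$ slots, writing $\Delta$ for the resulting change. Let $\tau_{ix}$ be the total duration of the attempts that $i$ begins in topic $x$ during these slots. By Wald's identity, the mean number of successes among them is $q_i(x)E[\tau_{ix}]$. Each expert has at most two attempts that cross an end of the interval. So, up to an error of norm at most $2n$,
\begin{equation}
E[\Delta Q_x]=H\lambda p(x)-\sum_iq_i(x)E[\tau_{ix}]. \label{eqn:wald}
\end{equation}
We may draw $H$ attempts for each edge in advance. Let $D^*$ be the longest of them. Its law does not depend on the initial state, and $E[D^*]=o(H)$ because durations have finite means. Moreover,
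\begin{equation}
\sum_x\tau_{ix}\le H+D^*,\qquad \Delta R_i\le-\min(R_i,H)+D^*. \label{eqn:resid}
\end{equation}

Let $V$ be either function of Lemma \ref{lem:lyap}, and let $h$ be its gradient at the initial $Q$. Note that $V$ is comparable to $\|Q\|$ in case (a), and to $\min_{x\in S}Q_x$ in case (b). During the interval, $Q$ moves by at most $nH$ plus the number of arrivals, which is integrable. So, for fixed $H$, as $V(Q)\to\infty$, the gradient stays within $o(1)$ of $h$ with probability tending to one. In case (a), this is because $\nabla V$ is a continuous function of $Q/\|Q\|$. In case (b), it is because each $Q_x$ with $x\in S$ changes by a factor $1+o(1)$. By dominated convergence, uniformly in the rest of the initial state,
\begin{equation}
E[\Delta V]=\ip{h}{E[\Delta Q]}+o(1)\qquad\mbox{as }V(Q)\to\infty. \label{eqn:linear}
\end{equation}

{\em Step 4: stability.} Let $\lambda<\hl$, with $V,\theta,\eta$ as in Step 1. Put $\psi_i=\phi_i(h)-2\eta\|h\|$. As $V(Q)\to\infty$, two things hold with probability tending to one. First, by Lemma \ref{lem:lyap}(a), every attempt begun by $i$ is in a topic with $q_i(x)h_x\ge\psi_i$. Second, if $i$ ever idles, then $\psi_i\le0$. Indeed, her selected topic then has fewer than $n$ requests, so all her topics have bounded queues, and $\phi_i(h)=o(1)$. On this event,
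\[
\sum_xq_i(x)h_x\tau_{ix}\ \ge\ (H-\min(R_i,H))\,\psi_i .
\]
Now $\psi_i\le C_1$ and $\sum_i\psi_i\ge\lambda\ip{h}{p}+\theta\|h\|/2$. So \eqref{eqn:wald} and \eqref{eqn:linear} give
\[
E[\Delta V]\le-H\theta C_0/2+C_1\sum_i\min(R_i,H)+2nC_1+o(1).
\]
Let $L=V+C\sum_iR_i$, with $C=(1+\lambda)C_1$. By \eqref{eqn:resid},
\[
E[\Delta L]\le-H\theta C_0/2+2nC_1+nC\,E[D^*]+o(1).
\]
Also, $E[\Delta V]\le C_1\lambda H$ in every state. So, whenever some $R_i\ge H$, we have $E[\Delta L]\le-C_1H+nC\,E[D^*]$.

For a large fixed $H$, it follows that $E[\Delta L]\le-1$ outside a finite set of states, and $E[\Delta L]$ is finite on that set. From each state, the forum can empty during a run of slots without arrivals. Foster's criterion \cite{bremaud}, applied to the $H$-step chain, gives stability.

{\em Step 5: instability.} Let $\lambda>\hl$, and let $(w,\sigma)$ attain \eqref{eqn:min}, with support $S$. Put $\theta=\min_{x\in S}(\lambda p(x)-\mu_x(\sigma))>0$. Take $V$ from Lemma \ref{lem:lyap}(b) with $\eta=\theta/(4n)$. With probability tending to one as $V(Q)\to\infty$,
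\[
\sum_xq_i(x)h_x\tau_{ix}\le(H+D^*)(\phi_i(h)+2\eta\|h\|),
\]
and the left side is always at most $C_1(H+D^*)$. Hence
\[
E[\Delta V]\ge H\theta C_0/2-O(1+E[D^*])-o(1).
\]
Choose $H$, and then $K$, so that $E[\Delta V]\ge2$ whenever $V\ge K$. The increment $\Delta V$ is at least $-C_1nH$, and at most $C_1$ times the number of arrivals. So it can be truncated from above at a constant while keeping its mean at least $1$.

Apply the Azuma--Hoeffding inequality to the truncated increments, up to the first time that $V<K$, and sum over $k$. The probability that $V(Q(kH))\ge K+k/2$ for all $k$ then tends to one as the initial value of $V$ tends to infinity. On this event, every queue in $S$ grows linearly. With independent Poisson arrivals, $V$ almost surely exceeds any given level at some time. So, by the strong Markov property, linear growth has probability one.
\end{proofof}

We can now say exactly which errors are harmless. By linear programming duality, the coordination capacity of \cite[Lemma 1]{negi} on the skill graph $\E$ is
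\begin{equation}
\lambda^*=\max_\sigma\min_x\frac{\mu_x(\sigma)}{p(x)}=\min_{\alpha\ge0,\,\alpha\ne0}\frac{\sum_i\max_x\alpha_xq_i(x)}{\ip{\alpha}{p}}, \label{eqn:lp}
\end{equation}
where $\sigma$ ranges over all allocations. Clearly $\hl\le\lambda^*$. Call a matching in the skill graph {\em $\hq$-best} if it maximizes the product of weights among matchings of the same experts to the same topics. Define {\em $q$-best} likewise.

\begin{theorem}
\label{thm:noloss}
For consistent weights, $\hl=\lambda^*$ for every topic distribution $p>0$ if and only if every $\hq$-best matching is $q$-best.
\end{theorem}

\begin{proofof}{Theorem \ref{thm:noloss}}
A matching that is tight at prices which are positive on its topics is a best matching, as one sees by multiplying the tightness inequalities.

Suppose every $\hq$-best matching is $q$-best. Let $(w,\sigma)$ attain \eqref{eqn:min}, with support $S$, and let $\Hc$ be its tight edges into $S$. Every matching in $\Hc$ is $\hq$-best, and hence $q$-best. Lemma \ref{lem:tight}(a), applied to the weights $q$, gives prices $\alpha$ with support $S$ at which $\Hc$ is tight for $q$. Then
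\[
\sum_i\max_x\alpha_xq_i(x)=\ip{\alpha}{\mu(\sigma)}\le\hl\ip{\alpha}{p},
\]
so that $\lambda^*\le\hl$.

Conversely, suppose that $\hl=\lambda^*$ for all $p$, and take a $\hq$-best matching. We may assume it lies in one component $K$ of the skill graph. By Lemma \ref{lem:tight}, it is tight at some $w>0$ whose tight edges connect each component. Let $\sigma\in\Sigma(w)$ be positive on all these edges. Define $\lambda$ and $p$ by $\lambda p(x)=\mu_x(\sigma)$ on $K$, and $\lambda p(x)=\mu_x(\sigma)/2$ elsewhere. Using the restriction of $w$ to $K$ in \eqref{eqn:min}, we get $\lambda^*=\hl\le\lambda$. So a minimizer $\alpha$ in \eqref{eqn:lp} satisfies
\[
\sum_i\max_x\alpha_xq_i(x)\le\lambda\ip{\alpha}{p}\le\ip{\alpha}{\mu(\sigma)}\le\sum_i\max_x\alpha_xq_i(x).
\]
Equality forces $\alpha$ to vanish off $K$, and every edge used by $\sigma$ to be tight for $q$ at $\alpha$. These edges connect $K$, so $\alpha>0$ on $K$. Hence the matching is $q$-best.
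\end{proofof}

\section{Computing the Capacity}
\label{sec:games}

Unlike \eqref{eqn:lp}, formula \eqref{eqn:max} is a maximum over a possibly exponential number of linear programs. This section determines how hard it is to evaluate. The input consists of rational $q,\hq,p$, written in binary, with the weights promised to be consistent. All reductions are polynomial-time Turing reductions.

\begin{theorem}
\label{thm:games}
For consistent weights:
\begin{enumerate}[label=(\alph*)]
\item Computing $\hl$ exactly is equivalent to solving simple stochastic games.
\item Computing $\hl$ within a factor $1+\epsilon$ reduces to solving mean-payoff games, in time polynomial in the input length and $1/\epsilon$. Conversely, solving mean-payoff games reduces to computing $\hl$ within any fixed factor.
\end{enumerate}
Both hardness statements hold even for generic weights, with at most three topics per expert.
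\end{theorem}

By bisection, part (a) also applies to deciding stability at a given load $\lambda\ne\hl$. A recent preprint \cite{openai} gives a quasipolynomial algorithm for mean-payoff games. Combined with part (b), it yields a quasipolynomial approximation scheme for $\hl$. Nothing else here depends on that preprint.

We use games in the form of inequalities. A {\em game system} has a real variable $u_x$ and an inequality $u_x\ge F_x(u)$ for each $x$ in a finite set $\V$. Each $F_x(u)$ is one of
\[
u_y+c,\qquad \max(u_y,u_z),\qquad \min(u_y,u_z),\qquad\mbox{a convex combination of variables},
\]
with rational constants. The system is {\em deterministic} if the last form does not occur. Since these operations are monotone, nested expressions can be handled by adding variables. We need three known facts.

\begin{enumerate}[label=(G\arabic*)]
\item $F$ is the dynamic programming operator of a turn-based stochastic mean-payoff game. The system is feasible if and only if the value of this game is at most $0$ at every vertex \cite{kohlberg,akian}. Solving such games reduces to solving simple stochastic games \cite{andersson}.
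\item Solving simple stochastic games reduces to feasibility of game systems in which all convex combinations have the form $(u_y+u_z)/2$. Indeed, the game may be assumed to stop with probability one \cite{condon}. Write its optimality equations as inequalities. For its sinks $\mathbf0,\mathbf1$ and start vertex $s$, add $u_{\mathbf1}\ge u_{\mathbf0}+1$ and $u_{\mathbf0}\ge u_s-1/2$. Any solution, normalized by $u_{\mathbf0}=0$, dominates the value vector. So the system is feasible if and only if the value at $s$ is at most $1/2$.
\item Feasibility of deterministic game systems is equivalent to solving mean-payoff games \cite{mohring,akian}.
\end{enumerate}

\subsection{From forums to games}

\begin{proofof}{Theorem \ref{thm:games}, reductions to games}
We first replace the weights. A gain \eqref{eqn:gain} different from $1$ has a logarithm of absolute value at least $2^{-\mathrm{poly}}$. Round the numbers $\log\hq_i(x)$ to a much finer grid, add $4^{-e}$ grid units on the $e$-th edge, and clear denominators. This gives integers $c_{ix}$ of polynomial bit length. Every cycle now has nonzero {\em length} $\sum_j(c_{i_jx_j}-c_{i_{j+1}x_j})$, and this length has the sign of the old log-gain whenever the latter is nonzero.

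By Lemma \ref{lem:tight}(a), every response for the weights $\exp(c_{ix})$ is also a response for $\hq$, at prices with the same support. So the replacement cannot increase \eqref{eqn:max} or decrease \eqref{eqn:min}. By Theorem \ref{thm:capacity}, it preserves $\hl$.

Let $N=n+d$, and let $M\ge1$ be an integer to be chosen. Scale $c$ so that every cycle has absolute length greater than $2N(M+d)$. With $s_{ix}$ as in \eqref{eqn:slack}, we make two observations.

\begin{enumerate}[label=(\roman*)]
\item {\em If $\sigma$ is a response to some $w>0$, and the numbers $k_{ix}\in[0,M]$ vanish off its support, then there are $u,v$ with $s_{ix}^+=k_{ix}$ on all edges.} By Lemma \ref{lem:tight}(b), we can start with $s=0$ on a forest that contains the support of $\sigma$ and spans each component, and $s<0$ elsewhere. Each edge outside the forest closes a cycle, so it has $s<-2NM$. Working along the forest, change each variable by at most $NM$ to get $s=k$ on the forest. The other edges keep $s<0$.
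\item {\em If $s_{ix}\le M+d$ on all edges, then the edges with $s_{ix}>0$ are all tight at some $w>0$.} A cycle whose edges $(i_j,x_j)$ are of this kind has length $\sum_j(s_{i_jx_j}-s_{i_{j+1}x_j})>-N(M+d)$. So its length is positive, and Lemma \ref{lem:tight}(a) applies.
\end{enumerate}

{\em Exact computation.} Take $M=1$. Then $\hl\ge\lambda$ if and only if there are $u,v$ with
\begin{equation}
\sum_xs_{ix}^+\le1\ \ \forall i,\qquad \sum_iq_i(x)s_{ix}^+\ge\lambda p(x)\ \ \forall x, \label{eqn:smooth}
\end{equation}
where the sums run over edges. One direction is (i) with $k=\sigma$. For the other, use (ii), set $\sigma=s^+$, and give any unused time of an expert to one of her tight edges.

Let $d_i$ be the degree of expert $i$, and let $\bar q_x=\sum_iq_i(x)$. Then \eqref{eqn:smooth} can be rewritten as
\begin{eqnarray*}
v_i&\ge&\frac1{d_i}\sum_x\max(u_x+c_{ix},\,v_i)-\frac1{d_i},\\
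u_x&\ge&\sum_i\frac{q_i(x)}{\bar q_x}\min(v_i-c_{ix},\,u_x)+\frac{\lambda p(x)}{\bar q_x}.
\end{eqnarray*}
This is a game system. By (G1), an oracle for simple stochastic games decides whether $\hl\ge\lambda$. Bisection and continued fractions then recover the rational number $\hl$.

{\em Approximation.} Consider instead the following conditions on $u,v$.
\begin{itemize}
\item For each expert $i$, there are integers $k_{ix}\ge0$ with $\sum_xk_{ix}\le M+d$, such that $v_i\ge u_x+c_{ix}-k_{ix}$ on all her edges.
\item For each topic $x$, there are integers $l_{ix}\in[0,M]$ with $\sum_i\lceil q_i(x)l_{ix}/(\lambda p(x))\rceil\ge M$, such that $u_x\ge v_i-c_{ix}+l_{ix}$ whenever $l_{ix}>0$.
\end{itemize}
If $\hl\ge\lambda$, these can be met by (i), with $k_{ix}=l_{ix}=\lceil M\sigma_{x,i}\rceil$. Conversely, if they are met, then $l_{ix}\le s_{ix}^+\le k_{ix}$. By (ii), the array $l_{ix}/(M+d)$ extends to a response, which shows that
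\[
\hl\ge\lambda\,\frac{M-n}{M+d}.
\]

Each condition says that one variable is at least a minimum, over admissible integer tuples, of a maximum of terms of the form ``variable plus constant''. When $l_{ix}=0$, we use $u_x$ itself as the term. If some topic has no admissible tuple, we declare the conditions infeasible.

Choose the entries of a tuple one at a time, remembering only the running sum, capped at $M$ in the second condition. The admissible tuples become paths in a layered graph of size polynomial in $N$ and $M$. The bottleneck-path recursion on this graph uses only minima and maxima. So the conditions form a deterministic game system of polynomial size. Taking $M$ of order $N/\epsilon$, fact (G3) and bisection give the approximation.
\end{proofof}

\subsection{From games to forums}

Minima and maxima are easy to build, since an expert compares prices. Averages are harder. The service given by one expert is a step function of the prices, whereas an average needs a linear function with exponential precision. We obtain one from a small flow network.

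Consider a network with a source $s$, a sink $t$, and a capacity and a cost on each arc. Let $f$ assign to each arc an amount between $0$ and its capacity, and let $u$ be node potentials. Call $(f,u)$ {\em compatible} if, on each arc $(y,z)$ of cost $c$,
\[
f_{yz}>0\ \Rightarrow\ u_z-u_y\ge c,\qquad f_{yz}<\mbox{capacity}\ \Rightarrow\ u_z-u_y\le c.
\]
The network $N_0$ is one arc $(s_0,t_0)$, of capacity $1$ and cost $0$. The network $N_k$ of \cite{zadeh,disser} adds to $N_{k-1}$ a new source $s_k$, a new sink $t_k$, and four arcs of capacity $B=2^{k-1}$. The arcs $(s_k,s_{k-1})$ and $(t_{k-1},t_k)$ have cost $0$. The arcs $(s_k,t_{k-1})$ and $(s_{k-1},t_k)$ have cost $B-\frac12$. Write $[\xi]=\min(\xi^+,2B)$.

\begin{lemma}
\label{lem:zadeh}
Perturb the costs in $N_k$ so that the cost of every flow changes by at most $1/4$.
\begin{enumerate}[label=(\alph*)]
\item For every real $\xi$, there is a compatible pair with $u_t-u_s=\xi$, in which $f$ is conserved at the inner nodes and has value within $2$ of $[\xi]$.
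\item In every compatible pair with nonnegative net inflow at all inner nodes, the inflow at $t$ is at most $[u_t-u_s]+2$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:zadeh}}
Let $\Phi_k(z)$ be the least unperturbed cost of a flow of value $z\in[0,2^k]$. We claim that $\Phi_k$ has slope $j$ on each interval $(j,j+1)$. This is clear for $k=0$.

In $N_k$, the amount $g$ sent through $N_{k-1}$ must satisfy $0\le g\le\min(z,2B-z)$. Any such $g$ is achieved by putting $(z+g)/2$ on each new free arc, and $(z-g)/2$ on each new costly arc. The least cost for a given $g$ is $\Phi_{k-1}(g)+(B-\frac12)(z-g)$. The slopes of $\Phi_{k-1}$ are at most $B-1$, so the largest $g$ is optimal. For $z\le B$, this gives $\Phi_k=\Phi_{k-1}$. On $(j,j+1)$ with $j\ge B$, it gives slope $(2B-1)-(2B-j-1)=j$.

For (a), take a flow that minimizes its perturbed cost minus $\xi$ times its value. The multipliers of the conservation constraints, with $u_s=0$ and $u_t=\xi$, are compatible potentials. The value of this flow minimizes $\Phi_k(z)-\xi z$ to within $1/2$. That function has slope between $z-1-\xi$ and $z-\xi$. So a value above $[\xi]+2$ is worse than $[\xi]+1$ by more than $1/2$, and a value below $[\xi]-2$ is worse than $[\xi]$ by more than $1/2$.

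For (b), take $(f^*,u^*)$ from (a) with $\xi>u_t-u_s$. The set $A=\{y:u^*_y-u_y\ge u^*_t-u_t\}$ contains $t$ but not $s$. Compatibility gives $f\le f^*$ on arcs entering $A$, and $f\ge f^*$ on arcs leaving $A$. The inflow of $f$ at $t$ is at most its net inflow into $A$, which is therefore at most the value of $f^*$. Now let $\xi$ decrease to $u_t-u_s$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:games}, hardness}
Take a game system as in (G2) or (G3). By adding copies of variables, assume that the variables in each inequality are distinct. Let $\chi$ be the least number for which the inequalities $u_x\ge F_x(u)-\chi$ are feasible. Once a branch of each minimum is fixed, this is a linear program. So $\chi$, and some $u$ attaining it, have polynomial bit length.

Multiplying the constants by a large integer, we may assume that they are integers, and that either $\chi\le0$ or $\chi>7$. We can also choose $B=2^{k-1}$, with $k$ polynomial, such that a feasible system has a solution whose entries differ by at most $B-5$.

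{\em Construction.} We specify log-weights, true rates and a target load $\ell_x$ for each topic. Log-prices are denoted $u$. Each $x\in\V$ is a topic. A {\em reader} is an expert with one {\em target} topic $x$ and one or two {\em inputs} $(y,c)$. She has log-weight $0$ on $x$, and $c-1$ on each input $y$. Her true rate is $1$ on $x$, unless stated otherwise, and $\delta$ on each input. Here $\delta$ is chosen with $0<n\delta<1$, where $n$ is the final number of experts.
\begin{itemize}
\item If $F_x=u_y+c$, then $x$ has one reader, with input $(y,c)$, and $\ell_x=1$.
\item If $F_x=\max(u_y,u_z)$, then $x$ has one reader, with inputs $(y,0)$ and $(z,0)$, and $\ell_x=1$.
\item If $F_x=\min(u_y,u_z)$, then $x$ has two readers, one with input $(y,0)$ and one with input $(z,0)$, and $\ell_x=1$.
\item If $F_x=(u_y+u_z)/2$, then $\ell_x=2B+6$, and $x$ is the sink of two copies of $N_k$, one for $y$ and one for $z$. Their other nodes are new topics, each with load equal to the total capacity of its outgoing arcs. Each arc of cost $c$ is an expert with log-weight $c$ on its tail and $0$ on its head. Her true rate on both is the capacity of the arc. The source of the copy for $y$ has a reader of rate $2B$, with input $(y,-B-5)$, and likewise for $z$.
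\end{itemize}
In a response, let the flow on an arc be the service that its expert gives to the head. This flow is compatible with $u$. At an inner node, service minus load equals net inflow. At a source, it equals the service from the reader minus the outflow.

{\em Rational generic weights.} Add $\rho4^{-e}$ to the log-weight of the $e$-th edge, where $\rho=1/(4(4k+1)B)$, and allow a further error of at most $\rho4^{-|\E|}/(2|\E|)$ on each edge. A cycle length was a multiple of $1/2$, and it changes by a nonzero amount smaller than $1/2$. So the weights become generic. Each arc cost changes by less than $\rho$, so Lemma \ref{lem:zadeh} applies.

Multiplying all log-weights by a common positive number only rescales $u$. After scaling them into $[-1,1]$, the allowed error lets us choose rational weights of polynomial bit length. Below, we keep the original units. The perturbed readers satisfy:
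\begin{enumerate}[label=(R\arabic*)]
\item If $u_x\ge u_y+c$ for all her inputs, a reader serves only her target $x$.
\item If she serves $x$ at all, then $u_x\ge u_y+c-2$ for all her inputs.
\end{enumerate}

We claim that the system is feasible if and only if some response to positive prices has $\mu(\sigma)\ge\ell$.

{\em Suppose the system is feasible.} Use a solution $u$ whose entries differ by at most $B-5$. By (R1), each topic of the first three kinds receives service at least $1$. At an average $x$, give the source of the copy for $y$ the log-price $u_y-B-5$. Its reader then supplies $2B$, which covers any outflow. The potential difference across this copy is $u_x-u_y+B+5\in[0,2B]$. Do the same for $z$, and choose inner prices and flows by Lemma \ref{lem:zadeh}(a). All inner loads are met, and $x$ receives at least
\[
(u_x-u_y+B+3)+(u_x-u_z+B+3)\ge2B+6.
\]

{\em Suppose a response has $\mu(\sigma)\ge\ell$.} A topic in $\V$ receives less than $1$ from readers for which it is an input. So each topic of the first three kinds is served by one of its own readers, and (R2) gives $u_x\ge F_x(u)-2$.

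An average $x$ receives more than $2B+5$ from its two networks. If the copy for $y$ delivers a positive amount, then its source has positive outflow, and so it is served by its reader. By (R2), the source has log-price at least $u_y-B-7$. Hence, by Lemma \ref{lem:zadeh}(b), this copy always delivers at most $[\xi_y+B]+2$, where $\xi_y=u_x-u_y+7$. It follows that
\[
([\xi_y+B]-B)+([\xi_z+B]-B)>0 .
\]
The function $\xi\mapsto[\xi+B]-B$ is odd and nondecreasing, so $\xi_y+\xi_z>0$. This says $u_x>F_x(u)-7$. Thus $\chi\le7$, which forces $\chi\le0$. The claim is proved.

Put $p=\ell/\|\ell\|$. By \eqref{eqn:max}, the system is feasible if and only if $\hl\ge\|\ell\|$. Dividing all true rates and loads by a common constant makes the rates probabilities, and does not affect this test. With (G2), this proves hardness in (a).

For a deterministic system, there are no networks, and all loads are $1$. If the system is feasible, then $\hl\ge|\V|$. If not, then by (R2), every response to positive prices leaves some topic unserved by its own readers, and so $\hl\le n\delta|\V|$. Since $\delta$ can be made as small as we like, (G3) gives hardness in (b).
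\end{proofof}

\section{Collaboration Capacity}
\label{sec:collab}

In the collaborative mode of \cite{negi}, a team $S$ answers a request in topic $x$ with probability $q_S(x)$ in each slot. With estimates $\hq_S(x)$, the Online Collaborative scheduler assigns requests to disjoint teams so as to maximize the sum of the rewards $\hq_S(x)Q_x(t)$. Theorem \ref{thm:capacity} has no counterpart for this scheduler, because the stable loads need not form an interval.

\begin{lemma}
\label{lem:collab}
There is a forum with four experts, two topics, teams of size two and erroneous estimates, in which the Online Collaborative scheduler is unstable at $\lambda=1/4$ but stable at $\lambda=4/5$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:collab}}
Let each topic have independent Bernoulli arrivals of mean $\lambda/2$. All rates and estimates are zero, except for the following.
\begin{center}
\begin{tabular}{c|cccc}
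Team & $\{1,2\}$ & $\{3,4\}$ & $\{2,3\}$ & $\{4,1\}$\\ \hline
Topic & 1 & 2 & 1 & 2\\
$\hq$ & $1/3$ & $2/3$ & $1$ & $1/3$\\
$q$ & $1/10$ & $1/20$ & $1/2$ & $1$
\end{tabular}
\end{center}
The scheduler uses the first two teams if $Q_2>2Q_1$, the last two if $Q_2<2Q_1$, and either pair at a tie.

At $\lambda=1/4$, inside the cone $Q_2>2Q_1>0$, the queue vector is a random walk with drift $(1/40,3/40)$. This drift points into the cone. So, from a state deep inside, the walk stays in the cone and grows linearly with positive probability.

At $\lambda=4/5$, let $Z=2Q_2-3Q_1$ and $L=Q_1^2+2(Z^+)^2$. Under the first pair, $Z\ge\max(Q_1,Q_2/2)$, and the one-step drift of $L$ is at most
\[
0.6\,Q_1-0.8\,Z+O(1)\le-0.2\,Z+O(1).
\]
Under the second pair, $Q_1\ge Q_2/2$, and the drift is at most $-0.2\,Q_1+O(1)$. These bounds also hold when one queue is empty. Foster's criterion gives stability.
\end{proofof}

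Here, the heavier load lengthens the first queue enough to make the scheduler switch to the teams that are actually good.

\section{Conclusions}

For coordinating experts with consistent weights, we found the exact capacity of the federated Greedy scheduler, however wrong the weights may be, and identified the errors that cost nothing. Evaluating this capacity is exactly as hard as solving simple stochastic games, and approximating it is exactly as hard as solving mean-payoff games. With collaboration, a capacity in this sense may fail to exist. We have not treated the critical load $\lambda=\hl$, inconsistent weights such as Longest Queue First with general rates, or the Online Arrival scheduler of \cite{negi} with erroneous rates.

\end{document}
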